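# Optimal Deterministic Frequency Summarization for the Difference of Two Databases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two servers hold vectors $x,y\in\{0,\dots,M\}^n$, where $2\le M\le 2^n$. They must deterministically estimate every coordinate of $x-y$ to within $\epsilon\|x-y\|_p$, where $n^{-1/p}\le\epsilon\le 1/6$. For $p=1$, the communication required is shown to be $\Theta(\epsilon^{-1}\log(2\epsilon n)\log M)$ bits. For fixed $1<p\le 2$ and $M\ge n^3$, it is $\Theta(\epsilon^{-1}n^{1-1/p}\log M)$ bits. When $M\ge n^3$, linear sketches need $\Omega(\min\{n,\epsilon^{-2}n^{2-2/p}\}\log M)$ bits, so the saving can be quadratic. The upper bounds use one nonlinear summary of $x$, decoded by the holder of $y$. They are not computationally efficient. The lower bounds allow any number of rounds.

## References Cited

1. D. Woodruff, Fast distributed database frequency summarization, US Patent 9,218,389, 2015.
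2. J. Nelson, H. Nguyễn, D. Woodruff, On deterministic sketching and streaming for sparse recovery and norm estimation, arXiv:1206.5725.
3. G. Cormode, S. Muthukrishnan, An improved data stream summary: the count-min sketch and its applications, J. Algorithms, 2005.
4. S. Ganguly, Lower bounds on frequency estimation of data streams, CSR 2008; Deterministically estimating data stream frequencies, COCOA 2009.
5. A. Cohen, W. Dahmen, R. DeVore, Compressed sensing and best $k$-term approximation, J. Amer. Math. Soc., 2009.
6. Y. Li, H. Nguyễn, D. Woodruff, Turnstile streaming algorithms might as well be linear sketches, STOC 2014.
7. E. Gribelyuk, H. Lin, D. Woodruff, H. Yu, S. Zhou, Adversarial robustness on insertion-deletion streams, arXiv:2602.20854.
8. H. Witsenhausen, The zero-error side information problem and chromatic numbers, IEEE Trans. Inform. Theory, 1976.
9. A. Orlitsky, Interactive communication of balanced distributions and of correlated files, SIAM J. Discrete Math., 1993.
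10. M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin, Approximating a finite metric by a small number of tree metrics, FOCS 1998.
11. T. Holenstein, Parallel repetition: simplifications and the no-signaling case, STOC 2007.
12. C. Dwork, F. McSherry, K. Nissim, A. Smith, Calibrating noise to sensitivity in private data analysis, TCC 2006.
13. G. Kindler, R. O'Donnell, A. Rao, A. Wigderson, Spherical cubes and rounding in high dimensions, FOCS 2008.
14. K. Do Ba, P. Indyk, E. Price, D. Woodruff, Lower bounds for sparse recovery, SODA 2010.
15. M. Talagrand, Transportation cost for Gaussian and other product measures, Geom. Funct. Anal., 1996.
16. K. Marton, A simple proof of the blowing-up lemma, IEEE Trans. Inform. Theory, 1986.

## BACKGROUND

A basic task in network monitoring is to find the records whose frequencies differ sharply between two databases. The databases may be very large and almost equal, so the error must be measured against their difference.

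The standard method sends a linear sketch $Ax$. With randomness, $O(\epsilon^{-1}\log n)$ counters give error $\epsilon\|x-y\|_1$ [3]. That guarantee can fail when the data depend on earlier answers. For this reason Woodruff [1] and Nelson, Nguyễn and Woodruff [2] use one matrix that is correct on all inputs. It has $O(\epsilon^{-2}\log n)$ rows.

A quadratic dependence on $1/\epsilon$ is unavoidable for such matrices, by an argument of Gluskin and Ganguly (see [2, 4]). With error measured in $\ell_2$, they need $\Omega(n)$ rows [4, 5]. Nonlinear algorithms on unrestricted turnstile streams essentially reduce to linear sketches [4, 6]. Recent algorithms withstand adaptive inputs in small space [7], but remain randomized.

These results leave open whether the extra communication is caused by determinism or by linearity.

## SUMMARY

For two databases, the cause is linearity. A deterministic nonlinear summary achieves the $\ell_1$ guarantee within the $O(\epsilon^{-1}\log n)$ words of the randomized sketch. Another achieves the $\ell_2$ guarantee with $O(\sqrt n/\epsilon)$ words. Under the assumptions in the abstract, both summaries have optimal length up to constant factors, among all deterministic protocols.

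## DETAILED DESCRIPTION

### I. Application and Model

Let $\mathcal X=\{0,\dots,M\}^n$. Server 1 holds $x\in\mathcal X$, server 2 holds $y\in\mathcal X$, and $z=x-y$. They run a deterministic protocol, after which server 2 must output $z'$ with
$$\|z'-z\|_\infty\le\epsilon\|z\|_p .$$
Let $D_p$ be the least worst-case number of bits exchanged by such a protocol. Throughout,
$$1\le p\le2,\qquad n^{-1/p}\le\epsilon\le 1/6,\qquad 2\le M\le 2^n. \tag{1}$$
Write
$$\Lambda=n^{1-1/p}/\epsilon ,$$
so that $1\le\Lambda\le n$. The vector $z_{tail(k)}$ is obtained by zeroing the $k$ largest entries of $z$ in magnitude. The symbols $\log$ and $\ln$ denote base $2$ and base $e$. Constants in $O_p$ may depend on $p$.

In [1] the answer goes to a centralized server that has no input. The lower bounds below apply to that setting, since server 2 can simulate the centralized server. The upper bounds apply if the centralized server relays the first message to server 2 and then receives a reply.

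### II. Results

The following bounds are in bits and assume (1). The last column, and the lower bounds on $D_p$ for $p>1$, also assume $M\ge n^3$.

| Error norm | $D_p$ | Any deterministic linear sketch |
|---|---|---|
| $\ell_1$ | $\Theta(\epsilon^{-1}\log(2\epsilon n)\log M)$ | $\Omega(\min\{n,\epsilon^{-2}\}\log M)$ |
| $\ell_p$, $1<p<2$ | $\Theta_p(\Lambda\log M)$ | $\Omega(\min\{n,\Lambda^2\}\log M)$ |
| $\ell_2$ | $\Theta(\epsilon^{-1}\sqrt n\log M)$ | $\Omega(n\log M)$ |

The summary depends on $x$ alone and can be decoded against every real vector $y$, including one chosen after seeing the summary. It therefore handles any combination $c_1x+c_2y$ with coefficients known to server 2. Its error is in fact at most $\epsilon\|z_{tail(k)}\|_p$, where $k=\lfloor\epsilon^{-p}\rfloor$.

The summaries do not retain two useful features of [1]. They cannot be added together, and they are computed by exhaustive search. Nothing is claimed here for simultaneous messages or for three or more databases.

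### III. Implementation of the Protocol

Call $w$ *$\epsilon$-flat* if $\|w\|_\infty\le\epsilon\|w\|_p$. Let $\chi(\epsilon)$ be the least number of colors in a coloring of $\mathcal X$ such that any two points of equal color have an $\epsilon$-flat difference. The first step reduces the problem to this quantity, in the manner of [8, 9].

**Lemma 1.** (a) $D_p\ge\log\chi(\epsilon)$.

(b) Let $k=\lfloor\epsilon^{-p}\rfloor$. There is a summary of $x$ with $\lceil\log\chi(\epsilon/4)\rceil$ bits from which the holder of any $y\in\mathbb R^n$ can compute $z'$ with $\|z'-z\|_\infty\le\epsilon\|z_{tail(k)}\|_p$.

**Proof.** (a) Color $x$ by the transcript on input $(x,x)$. On this input the output must be $0$. If $x'$ has the same color, then $(x',x)$ produces the same transcript, and server 2 again outputs $0$. Correctness forces $x'-x$ to be $\epsilon$-flat.

(b) Server 1 sends the color of $x$ in an optimal coloring for $\epsilon/4$. Server 2 finds the point $x'$ of that color minimizing $\|(x'-y)_{tail(k)}\|_p$, and outputs $z'=x'-y$.

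Put $w=x'-x=z'-z$. Minimality and the triangle inequality give $\|w_{tail(2k)}\|_p\le2\|z_{tail(k)}\|_p$. Since $(2k)^{1/p}\le2/\epsilon$, flatness gives
$$\|w\|_\infty\le\frac\epsilon4\Big(\frac2\epsilon\|w\|_\infty+\|w_{tail(2k)}\|_p\Big).$$
Rearranging proves the claim. ∎

The coloring is built one scale at a time. The next lemma combines random-order ball carving [10] with sampling under the graph of a density [11]. Randomness serves only to show that a coloring exists.

**Lemma 2.** Let $K>0$ and $a,b\ge0$. Let $G:\mathbb R^n\to(0,\infty)$ be bounded and integrable, and let $Q\subseteq[-1,1]^n$ be measurable. Suppose that

1. $\int_QG\ge e^{-a}\int_{\mathbb R^n}G$;
2. $G(u+v)\ge e^{-b}G(u)$ whenever $u\in Q$ and $\|v\|_p\le K$.

Then every nonempty finite $T\subset\mathbb R^n$ has a coloring with at most $e^{a+b}\ln|T|+1$ colors such that points $t,t'$ of equal color satisfy
$$\|t-t'\|_p\le K\ \Longrightarrow\ \|t-t'\|_\infty\le2 .$$

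**Proof.** For $t\in T$, define an inner and an outer region in $\mathbb R^{n+1}$:
$$\mathcal I_t=\{(u,s):u-t\in Q,\ 0\le s\le G(u-t)\},$$
$$\mathcal O_t=\{(u,s):\|u-t\|_\infty\le1+K,\ 0\le s\le e^bG(u-t)\}.$$
By condition 2, $\mathcal I_t\subseteq\mathcal O_{t'}$ whenever $\|t-t'\|_p\le K$. This includes $t'=t$. By condition 1, $\operatorname{vol}\mathcal I_t\ge e^{-a-b}\operatorname{vol}\mathcal O_t$.

Draw an infinite sequence of independent uniform samples from a box containing all the outer regions. Say that $t$ is *selected* if the first sample in $\mathcal O_t$ lies in $\mathcal I_t$. This has probability at least $e^{-a-b}$.

Suppose that $t$ and $t'$ are both selected and $\|t-t'\|_p\le K$. The first sample in $\mathcal O_t$ lies in $\mathcal I_t\subseteq\mathcal O_{t'}$, so the first sample in $\mathcal O_{t'}$ comes no later. By symmetry they are the same sample $(u,s)$. Both $u-t$ and $u-t'$ then lie in $Q$, so $\|t-t'\|_\infty\le2$.

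Repeat the experiment independently $N=\lfloor e^{a+b}\ln|T|\rfloor+1$ times. The probability that some point is never selected is at most $|T|\exp(-Ne^{-a-b})<1$. Fix an outcome in which every point is selected at least once. Color each point by the first repetition that selects it. ∎

Condition 2 covers all shifts $v$ at once, so no union bound over the possible differences is needed. It remains to choose $G$. For $p=1$, the Laplace density used in differential privacy [12] works. For $p>1$, the density should decay gradually toward the boundary of the cube, as in the construction of spherical cubes [13]. A small tail is added here so that it also tolerates worst-case shifts.

**Lemma 3.** For every $K\ge1$, the conditions of Lemma 2 can be met with

- $a+b\le K+K\ln(1+n/K)$, if $p=1$;
- $a+b=O_p(Kn^{1-1/p})$, if $1<p\le2$.

**Proof.** For $p=1$, take $G(u)=e^{-\lambda\|u\|_1}$ with $\lambda=\ln(1+n/K)$, and $Q=[-1,1]^n$. The fraction of the integral lying in $Q$ is
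$$(1-e^{-\lambda})^n=(1+K/n)^{-n}\ge e^{-K}.$$
So $a=K$ and $b=\lambda K$ suffice.

Now let $p>1$. Put $q=p/(p-1)$, $r=2q$ and $\eta=Kn^{-1/p}$. The goal is $a+b=O_p(\eta n)$, and $\eta n\ge1$. If $\eta>2^{-r}$, use the preceding construction with $\lambda=1$. It has $a=O(n)$, and $b=\eta n$ because $\|v\|_1\le n^{1-1/p}\|v\|_p$.

Assume therefore that $\theta:=\eta^{1/r}\le1/2$. Define
$$d(s)=1-|s|,\qquad g(s)=\max\{d(s),0\}^r+\eta e^{-|s|},\qquad G(u)=\prod_ig(u_i).$$

*Condition 1.* Let $U=[-1+\theta,1-\theta]$. The integral of $g$ is at least $2^{-r}$ over $U$ and at most $3\eta$ outside $U$. Hence $U^n$ carries at least an $\exp(-3\cdot2^r\eta n)$ fraction of $\int G$.

On $U$ we have $g\le2d^r$. The mean of $d^{-q}$ under the normalized restriction of $g$ to $U$ is therefore at most $2^{r+2}$. By Markov's inequality, the set
$$Q=\Big\{u\in U^n:\ \sum_id(u_i)^{-q}\le2^{r+3}n\Big\}$$
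carries at least half of $\int_{U^n}G$. Thus $a=O_p(\eta n)$.

*Condition 2.* There is a constant $C_p$ such that, for all $s\in U$ and $v\in\mathbb R$,
$$\ln\frac{g(s)}{g(s+v)}\le\frac{2r|v|}{d(s)}+C_p\,\eta^{1-p}|v|^p. \tag{2}$$

To see this, first let $|v|\le d(s)/2$. The shift multiplies the first summand of $g$ by at least $(1-|v|/d(s))^r$, and the second by at least $e^{-|v|}$. Both factors are at least $e^{-2r|v|/d(s)}$.

Next let $|v|>d(s)/2$. Since $g(s)\le2$ and $g(s+v)\ge\eta e^{-1-|v|}$, the left side of (2) is at most $|v|+\ln(2e/\eta)$. The term $|v|$ is covered by the first term on the right. For the other term, multiply the bounds
$$\ln(2e/\eta)=O_p\big(\eta^{-(p-1)/2}\big),\qquad 1\le(2|v|/\theta)^p=2^p|v|^p\eta^{-(p-1)/2}.$$
This proves (2).

Sum (2) over the coordinates of $u\in Q$ and of a vector $v$ with $\|v\|_p\le K$. Hölder's inequality gives
$$\ln\frac{G(u)}{G(u+v)}\le2rK(2^{r+3}n)^{1/q}+C_p\eta^{1-p}K^p=O_p(\eta n).\qquad∎$$

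**Theorem 4.** Assume (1), and let $k=\lfloor\epsilon^{-p}\rfloor$. There is a deterministic summary of $x\in\mathcal X$ from which the holder of any $y\in\mathbb R^n$ can compute $z'$ with
$$\|z'-z\|_\infty\le\epsilon\|z_{tail(k)}\|_p .$$
It has $O(\epsilon^{-1}\log(2\epsilon n)\log M)$ bits for $p=1$, and $O_p(\Lambda\log M)$ bits for $1<p\le2$.

**Proof.** Set $K=16/\epsilon$. For each power of two $h$ with $1/4\le h\le M$, apply Lemmas 2 and 3 to $T=\mathcal X/h$. Color $x$ by the list of colors of the points $x/h$.

Let $w\ne0$ be the difference of two points with the same list. Since $1\le\|w\|_\infty\le M$, some scale satisfies $2h<\|w\|_\infty\le4h$. Lemma 2 at that scale gives
$$\|w\|_p>Kh\ge(4/\epsilon)\|w\|_\infty .$$
So $w$ is $(\epsilon/4)$-flat, and Lemma 1(b) applies.

There are $O(\log M)$ scales. Since $\ln|T|=O(n^2)$, each costs $O(a+b+\log n)$ bits. For $p>1$ this is $O_p(\Lambda)$. For $p=1$ it is $O(\epsilon^{-1}\log(2\epsilon n))$, using $\log n=\log(\epsilon n)+\log(1/\epsilon)$. ∎

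When $y\in\mathcal X$, server 2 can pass the answer to a centralized server by sending the $\min\{2k,n\}$ largest entries of $z'$. Let $\delta=\epsilon\|z_{tail(k)}\|_p$. The $(2k+1)$-st largest magnitude in $z$ is at most $\delta$, so in $z'$ it is at most $2\delta$. Dropping the other entries therefore leaves error at most $3\delta$, and the factor $3$ is removed by tripling $K$. The reply has $O(k\log(2n/k)+k\log M)$ bits, within the bounds of the theorem.

**Corollary 5.** Let $2\le M\le2^n$, $1\le k\le n$ and $0<\alpha\le1/2$. One deterministic message lets server 2 find a $k$-sparse $\hat z$ with
$$\|\hat z-z\|_p\le(1+\alpha)\|z_{tail(k)}\|_p .$$
The message has $O(\alpha^{-1}k\log(2n)\log M)$ bits for $p=1$, and $O(\alpha^{-1}\sqrt{kn}\log M)$ bits for $p=2$.

**Proof.** Put $\epsilon=\alpha/(3k^{1/p})$. If $\epsilon<n^{-1/p}$, send $x$ itself. Otherwise Theorem 4 gives $z'$ with coordinatewise error at most $\delta=\epsilon\|z_{tail(k)}\|_p$. Keep its $k$ largest entries.

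The error on the kept entries has norm at most $k^{1/p}\delta$. Each of the top $k$ entries of $z$ that is missed is exchanged for an entry at most $2\delta$ smaller in magnitude. The total error is thus at most $\|z_{tail(k)}\|_p+3k^{1/p}\delta$. ∎

For comparison, a matrix giving this guarantee on all real inputs needs $\Omega(\min\{n,k/\alpha^2\})$ rows when $p=1$ [2], and $\Omega(n)$ rows when $p=2$ [5].

### IV. Optimality of the Protocol

The multiples of one standard basis vector must all receive different colors, so $\chi(\epsilon)\ge M+1$. This settles the bounds below when $n$ is bounded. Hence $n$ may be assumed large.

For $p=1$, it is enough to stack sparse vectors at geometrically increasing heights, as in [14].

**Theorem 6.** Under (1), $D_1=\Omega(\epsilon^{-1}\log(2\epsilon n)\log M)$.

**Proof.** Let $k=\lfloor1/(6\epsilon)\rfloor$ and $L=\lfloor\log_3(2M+1)\rfloor$. Consider all vectors $\sum_{j=0}^{L-1}3^j\mathbf 1_{T_j}$, where each $T_j$ is a $k$-subset of $[n]$. They lie in $\mathcal X$.

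Take two different choices of the sets, and let $j$ be the highest level at which they differ. The difference $w$ has $\|w\|_\infty>3^j/2$ and $\|w\|_1<3k\cdot3^j$, so it is not $\epsilon$-flat. Thus
$$\chi(\epsilon)\ge\binom nk^L\ge(6\epsilon n)^{kL}.$$
Apply Lemma 1(a). ∎

For $p>1$, the plan is to reveal a random input one scale at a time. At some scale the color carries little information. There one coordinate can be shifted a long way, and the color can be restored by a correction of small Euclidean norm.

The correction comes from **Talagrand's transportation inequality** [15]: if $\nu$ is a probability measure on $\mathbb R^n$, then $\xi\sim\nu$ and a standard Gaussian $\gamma$ can be coupled so that
$$\mathbb E\|\xi-\gamma\|_2^2\le2\,\mathrm{KL}\big(\nu\,\|\,N(0,I)\big),$$
with relative entropy in nats. It is applied sequentially, following Marton's coupling method [16].

**Theorem 7.** Under (1), if $M\ge n^3$ then $D_p=\Omega(\Lambda\log M)$.

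**Proof.** Fix a valid coloring with $\chi(\epsilon)$ colors, and put $S=\ln(\chi(\epsilon)+1)$. By Lemma 1(a), it suffices to show $S=\Omega(\Lambda\log M)$.

*Step 1: a random input.* Let $J=\lceil\log M\rceil$ and $\sigma_i=2^{-i}M/(100\sqrt n)$. Take independent standard Gaussian vectors $g_0,\dots,g_J$, and set
$$X=\sum_{i=0}^J\sigma_ig_i .$$
If $\|X\|_\infty\le M/2$, let $C$ be the color of $\lfloor X+(M/2)\mathbf 1\rfloor$. Otherwise let $C=\bot$. Each coordinate has variance at most $\frac43\sigma_0^2$, so Chebyshev's inequality and a union bound give $\Pr[C=\bot]<0.001$.

Let $I_i=I(g_i;C\mid g_0,\dots,g_{i-1})$ be the conditional mutual information. The chain rule gives $\sum_iI_i\le S$.

*Step 2: transport.* The conditional law of $g_i$ given $(C,g_0,\dots,g_{i-1})$ has expected relative entropy $I_i$ from $N(0,I)$. Apply Talagrand's inequality to these conditional laws, using fresh auxiliary randomness for each $i$. This produces standard Gaussians $\gamma_i$ with
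$$\mathbb E\|g_i-\gamma_i\|_2^2\le2I_i .$$
Conditionally on $C$ and all earlier $g$'s and $\gamma$'s, the vector $\gamma_i$ is still standard Gaussian. Consequently, for every $j$, the family $(\gamma_i)_{i>j}$ is independent of $(C,g_0,\dots,g_j)$.

*Step 3: choice of scale.* For $0\le j<J$, define
$$A_j=\sum_{i=j+1}^J2^{j-i}\sqrt{2I_i}.$$
Then $\sum_jA_j\le\sum_{i=1}^J\sqrt{2I_i}\le\sqrt{2JS}$.

Since $M\ge n^3$ and $n$ is large, at least $J/4$ indices $j<J$ satisfy
$$20n\le\sigma_j\le\frac{\sigma_0}{100\sqrt n}.$$
Fix one of them with $A_j\le4\sqrt{2S/J}$. If $A_j>\sqrt\Lambda/1000$, the theorem follows. Assume, for a contradiction, that $A_j\le\sqrt\Lambda/1000$.

Put $h=\sigma_j\sqrt{n/\Lambda}$. Since $1\le\Lambda\le n$, we have $20n\le h\le\sigma_0/100$. Write $X=Y+\Gamma+R$, where
$$Y=\sum_{i\le j}\sigma_ig_i,\qquad\Gamma=\sum_{i>j}\sigma_i\gamma_i,\qquad R=\sum_{i>j}\sigma_i(g_i-\gamma_i).$$
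The vector $\Gamma$ is independent of $(C,Y)$. The triangle inequality gives
$$(\mathbb E\|R\|_2^2)^{1/2}\le\sigma_jA_j\le\frac{h\Lambda}{1000\sqrt n}. \tag{3}$$

*Step 4: a coordinate that can be shifted.* Let $\pi_c(u)=\Pr[C=c\mid Y=u]$. For each value $c$ of positive probability, this function is a Gaussian convolution, hence smooth and positive. Differentiating the density of $g_{j+1}$ gives
$$V:=\nabla\ln\pi_C(Y)=\frac{\mathbb E[g_{j+1}\mid C,Y]}{\sigma_{j+1}}=\frac{\mathbb E[g_{j+1}-\gamma_{j+1}\mid C,Y]}{\sigma_{j+1}}.$$
By Jensen's inequality,
$$(\mathbb E\|V\|_2^2)^{1/2}\le\frac{\sqrt{2I_{j+1}}}{\sigma_{j+1}}\le\frac{4A_j}{\sigma_j}\le\frac{4\sqrt n}{1000\,h}. \tag{4}$$

Choose a coordinate $\ell$ at which both $\mathbb ER_\ell^2$ and $\mathbb EV_\ell^2$ are at most three times their averages over all coordinates. By (3), (4) and $\Lambda\le n$,
$$\mathbb ER_\ell^2\le3\cdot10^{-6}h^2,\qquad\mathbb E|V_\ell|\le0.007/h. \tag{5}$$

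The pair $(C,Y)$ has density $P(c,u)=\varphi(u)\pi_c(u)$. Here $\varphi$ is a centered isotropic Gaussian density with coordinate variance at least $\sigma_0^2$. Therefore
$$\sum_c\int|P(c,u-he_\ell)-P(c,u)|\,du\ \le\ h\sum_c\int|\partial_\ell P(c,u)|\,du\ \le\ h\Big(\frac1{\sigma_0}+\mathbb E|V_\ell|\Big)<0.02 .$$
Hence two copies $(C,Y)$ and $(C',Y')$ can be coupled so that $C'=C$ and $Y'=Y+he_\ell$ with probability at least $0.99$.

*Step 5: two points of equal color.* Draw a single $\Gamma$, independent of this coupled pair. Draw $R$ from its conditional law given $(C,Y,\Gamma)$, and draw $R'$ likewise given $(C',Y',\Gamma)$. By the independence in Step 3, both quadruples have the original law. So $X=Y+\Gamma+R$ has color $C$, and $X'=Y'+\Gamma+R'$ has color $C'$, almost surely.

By (3), (5) and Markov's inequality, the following hold together with probability greater than $0.9$:

- $C=C'\ne\bot$ and $X'-X=he_\ell+R'-R$;
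- $|R_\ell|,|R'_\ell|\le h/20$;
- $\|R\|_2,\|R'\|_2\le h\Lambda/(100\sqrt n)$.

Fix such an outcome. Since $p\le2$,
$$\|R\|_p\le n^{1/p-1/2}\|R\|_2\le\frac{h}{100\epsilon},$$
and the same holds for $R'$.

Let $w$ be the difference of the two rounded points of $\mathcal X$. Rounding changes $X'-X$ by at most $n\le h/20$ in $\ell_1$ norm. Thus
$$|w_\ell|\ge0.85h,\qquad\epsilon\|w\|_p\le1.05\,\epsilon h+h/50<0.2h .$$
The two points have equal color, yet their difference is not $\epsilon$-flat. This is the contradiction. ∎

The last statement places linear sketches in the same model of bits and bounded inputs. It is the projection argument of Gluskin and Ganguly (see [2, 4]), with a rounding step added.

**Proposition 8.** Assume (1) and $M\ge n^3$. Suppose a correct protocol consists of sending $A(x)$, where $A$ is an additive map from $\mathbb Z^n$ to an abelian group. Then
$$\log|A(\mathcal X)|=\Omega(\min\{n,\Lambda^2\}\log M).$$

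**Proof.** Every integer vector in $[-M,M]^n$ is a difference of two points of $\mathcal X$. By the proof of Lemma 1(a), those in $\ker A$ are $\epsilon$-flat.

Let $B=\lfloor M^{1/4}\rfloor$. Let $W$ be the real span of $\ker A\cap[-B,B]^n$, and let $m$ be its codimension. Some $m$ coordinate vectors span a subspace meeting $W$ only in $0$. The map $A$ is injective on their combinations with coefficients in $\{0,\dots,B\}$. Hence $\log|A(\mathcal X)|\ge(m/4)\log M$.

It remains to bound $m$, and we may suppose $m\le n/2$. Let $\Pi$ be the orthogonal projection onto $W^\perp$. Choose $i$ with $\|\Pi e_i\|_2^2\le m/n$, and put $u=e_i-\Pi e_i\in W$. Then
$$u_i\ge\tfrac12,\qquad\|u\|_\infty\le1,\qquad\epsilon\|u\|_p\le\epsilon+\sqrt m/\Lambda .$$
Expand $(M/2)u$ in a basis of $W$ taken from $\ker A\cap[-B,B]^n$, and round the coefficients to integers. The result is a kernel vector within $\ell_1$ distance $n^2B=o(M)$ of $(M/2)u$. It lies in $[-M,M]^n$, so it is $\epsilon$-flat. This gives
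$$\tfrac12-o(1)\le\epsilon+\sqrt m/\Lambda .$$
Since $\epsilon\le1/6$, it follows that $m\ge\Lambda^2/16$ for large $n$. ∎

## CLAIMS

For two databases, under (1) and with no restriction on local computation, the following have been proved.

1. Deterministic point query on the difference, with $\ell_1$ error, has communication complexity $\Theta(\epsilon^{-1}\log(2\epsilon n)\log M)$ (Theorems 4 and 6).
2. With $\ell_p$ error, for fixed $1<p\le2$ and $M\ge n^3$, the complexity is $\Theta_p(\epsilon^{-1}n^{1-1/p}\log M)$ (Theorems 4 and 7).
3. One message to the holder of the second database attains both bounds, with a tail guarantee (Theorem 4).
4. For $M\ge n^3$, deterministic linear sketches require $\Omega(\min\{n,\epsilon^{-2}n^{2-2/p}\}\log M)$ bits (Proposition 8).
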